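\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\nl}{\texttt{\textbackslash n}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sep}{\Delta_{\mathrm{KL}}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Sharp Computational Threshold for\\ In-Context Learning of Latent Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wies, Levine and Shashua proved that in-context learning is efficient when the pretraining distribution is a sufficiently regular mixture of latent tasks that are far apart in Kullback--Leibler divergence. We show that better prompting cannot remove the separation requirement, and we determine its optimal leading constant. Suppose that each task generates text independently across delimiters and gives every token conditional probability above $e^{-\Lambda}$, and fix a small $\gamma>0$. At separation $(1+\gamma)\Lambda$, one short query suffices, provided that the model is accurate on all contexts. At separation $(1-\gamma)\Lambda$, we construct a class of mixtures of $N$ nearly noiseless tasks on which every adaptive algorithm with $o(N)$ examples must submit $\Omega(N/\log N)$ tokens to guarantee accuracy above $\gamma$, even if it receives exact next-token probabilities. Exhaustive search matches this bound up to polylogarithmic factors using only $O(\log N)$ examples, so the obstacle is computational. When the examples carry uniformly random labels, the transition from one query to $\Omega(N/\log N)$ tokens occurs at $2\Lambda$. Finally, if one-way permutations secure against polynomial-size circuits exist, the threshold at $\Lambda$ persists for polynomial-size learners that hold the weights of an accurate polynomial-size model.
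\end{abstract}

\section{Introduction}

A pretrained language model can often be steered to a task by placing a few solved examples in its input \citep{brown}. When this fails, users try again. They reorder the examples \citep{lu}, calibrate the output probabilities \citep{zhao}, or let the model propose and score instructions \citep{zhou}. These methods share a hope: if the model has mastered a task, and the examples single that task out, then a modest amount of interaction should elicit it.

\citet{wies} gave a PAC guarantee for the first attempt. In their framework, the pretraining distribution is a mixture of latent tasks. A constant $c_1\le1$ measures how close a task is to being independent across delimiters, and every token has conditional probability above $c_2$. They show that concatenated examples elicit the right task, with a number of examples that is logarithmic in its inverse prior probability. Their key lemma requires the tasks to be separated in Kullback--Leibler (KL) divergence by more than $8\log\frac1{c_1c_2}$.\footnote{Their final theorem is stated without the factor $8$, but its proof relies on this lemma.} The requirement comes from the delimiter after each example, which may be far more likely under a wrong task than under the right one. It therefore looks like a defect of one prompt format, which a better use of the model should repair.

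In this paper, we prove that no efficient method repairs it in general. We allow any algorithm that interacts with the frozen model, and charge it only for the tokens that it submits. Write $\Lambda=\log\frac1{c_2}$, and take $c_1=1$ and a uniform prior on $N$ tasks. At separation $(1+\gamma)\Lambda$, one query to a uniformly accurate model suffices, and its length is polynomial in the example length and in $\log N$. This follows by tightening the argument of \citet{wies}. Our main result is that at separation $(1-\gamma)\Lambda$, every algorithm with $o(N)$ examples needs $\Omega(N/\log N)$ tokens in the worst case, although pretraining is perfect and the model returns exact probabilities. Here $N$ is exponential in the example length. In our hard instances, $O(\log N)$ examples identify the task, and every task has a short prompt that elicits it. Nevertheless, getting from the examples to a good prediction costs almost as much as trying all the tasks.

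The same method settles the corresponding question for random labels. \citet{min} observed that in-context learning often survives when the labels are replaced by random ones, and the key lemma of \citet{wies} also tolerates label noise. For uniformly random labels, we show that the transition occurs at $2\Lambda$. Thus, over all efficient ways of querying the model, the constant $8$ can be lowered to any number above $1$ with true labels and above $2$ with random labels, and to no number below these.

The closest earlier hardness results concern general autoregressive models, for which constrained generation and conditioning can be intractable \citep{botta,pachet}. They do not locate a threshold within a class where in-context learning is guaranteed. Our framework (Section~\ref{sec:framework}) makes this possible. The lower bound (Section~\ref{sec:limits}) reduces prompting to a communication problem, which lets it handle exact probabilities. A cryptographic version of the construction then shows that, with true labels, the obstacle remains when the model is small and its weights are public.

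\section{A Query Framework for In-Context Learning}\label{sec:framework}

In this section, we recall the setting of \citet{wies} and add a charge for using the model. Logarithms are natural unless a base is shown, and $\oplus$ denotes concatenation.

Let $\Sigma$ be a finite alphabet that contains a delimiter $\nl$ and at least one other token. A \emph{task} $\phi$ is a distribution over infinite token sequences, and $\prob_\phi(s)$ is the probability that the sequence begins with $s$. The pretraining distribution $\D$ is a mixture $\prob_\D(s)=\sum_\phi\prob_\D(\phi)\prob_\phi(s)$. An \emph{example} of a task consists of its first $T$ tokens. The first $T-1$ form the input $x$, and the last is the label $y$. The \emph{excess loss} of a predictor is its probability of error minus the Bayes error of the task.

The first assumption describes the outcome of pretraining. Our query lower bounds grant it in the strongest form, $\eta=0$, which we call \emph{exact access}.

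\begin{assumption}\label{as:model}
The frozen model $f$ satisfies $|f(\sigma\mid s)-\prob_\D(\sigma\mid s)|\le\eta$ for every string $s$ and token $\sigma$.
\end{assumption}

The remaining assumptions concern the mixture. They are required for every task $\phi$.

\begin{assumption}\label{as:indep}
For all strings $s_1,s_2$,
\[
c_1\le\frac{\prob_\phi(s_1\oplus\nl)\,\prob_\phi(s_2)}{\prob_\phi(s_1\oplus\nl\oplus s_2)}\le\frac1{c_1}.
\]
\end{assumption}

\begin{assumption}\label{as:token}
$\prob_\phi(\sigma\mid s)>c_2$ for every string $s$ and token $\sigma$.
\end{assumption}

\begin{assumption}\label{as:prior}
$\prob_\D(\phi)\ge c_3$.
\end{assumption}

\begin{assumption}\label{as:margin}
For every input $x$, the two largest values of $\prob_\phi(\cdot\mid x)$ differ by at least $4(1-c_1^2)$.
\end{assumption}

We call $\D$ \emph{regular} if Assumptions~\ref{as:indep}--\ref{as:margin} hold with positive $c_1,c_2,c_3$. Assumption~\ref{as:margin} is the margin condition in the main theorem of \citet{wies}, and it holds automatically when $c_1=1$. We write $\sep$ for the smallest KL divergence between the example distributions of two distinct tasks, and $\Lambda=\log\frac1{c_2}$.

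\begin{definition}\label{def:algorithm}
A \emph{prompting algorithm} receives $k$ independent examples of a task of $\D$, and the input of one more independent example. It may repeatedly submit a string $s$ and receive the vector $f(\cdot\mid s)$. It then outputs a token. Its \emph{cost} is the sum of $|s|+1$ over its queries, and its \emph{accuracy} is the probability that it outputs the test label. The algorithm is \emph{label-free} if it receives only the inputs of the $k$ examples.
\end{definition}

The algorithm may be randomized and adaptive, and its own computation is free. It may know a class that contains $\D$, but it is not told which member of the class is in use. Label-free algorithms are equivalent to algorithms that receive independent uniformly random labels, since such labels can be either generated or discarded. An interface that scores all prefixes of $s$ at once can be simulated with $|s|+1$ queries, which increases the cost by at most that factor.

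We can now state our question: how much separation is needed before some prompting algorithm of small cost is guaranteed to succeed?

\section{Limits on In-Context Learning}\label{sec:limits}

Subsection~\ref{sec:upper} gives two upper bounds, one from a single query and one from exhaustive search. Subsection~\ref{sec:class} presents the hard class, and Subsection~\ref{sec:lower} uses it to show that both upper bounds are essentially optimal. Subsection~\ref{sec:weights} extends the obstacle to learners that hold the model's weights.

\subsection{Guarantees from one query and from exhaustive search}\label{sec:upper}

Throughout the paper, $j=1$ refers to learning from true labels and $j=2$ to label-free learning. Let $z_i=x_i\oplus y_i$ if $j=1$, and $z_i=x_i$ if $j=2$. Consider the prompt
\[
p=z_1\oplus\nl\oplus\dots\oplus z_k\oplus\nl .
\]
On average, each example supplies at least $\sep$ units of log-likelihood against a wrong task. Its delimiter can take back $\Lambda$, and dropping its label can forfeit another $\Lambda$. The following theorem is the argument of \citet{wies} with this bookkeeping.

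\begin{theorem}\label{thm:upper}
Let $\D$ be regular, let $j\in\{1,2\}$, and suppose that $\sep\ge j\Lambda+2\log\frac1{c_1}+\beta$ for some $\beta>0$. Let $\epsilon,\delta\in(0,1)$, let Assumption~\ref{as:model} hold with $\eta\le\epsilon/8$, and let
\[
k\ge\max\left\{\frac{8T^2\Lambda^2}{\beta^2}\log\frac1{c_3\delta},\ \frac2\beta\Big(T\Lambda+\log\frac8{c_3\epsilon}\Big)\right\}.
\]
Then for every task, with probability at least $1-\delta$, the predictor $x\mapsto\arg\max_yf(y\mid p\oplus x)$ has excess loss at most $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Assumption~\ref{as:margin} forces $c_1^2\ge3/4$, so the term $2\log\frac1{c_1}$ is at most $\log\frac43$.

Without any separation, we can let the model write many prompts, and use the examples only to choose among them. This needs few examples, but its cost grows with the inverse prior.

\begin{proposition}\label{prop:search}
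Let $\D$ be regular with $c_1=1$, and let $\epsilon,\delta\in(0,\frac12)$. With exact access, there is a prompting algorithm whose predictor has excess loss at most $\epsilon$ with probability at least $1-\delta$, for every task. It uses $O(\epsilon^{-2}\log\frac1{c_3\delta})$ labeled examples and has cost at most
\[
\frac1{c_3}\cdot\mathrm{poly}\Big(T,\frac1{c_2},\frac1\epsilon,\log\frac1{c_3\delta}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:search}.

\subsection{The analyzed class of signed lines}\label{sec:class}

In our construction, a task usually writes an input, then its label, and then signs with its own name. Occasionally it writes a careless line, which has a random label and may break off anywhere. An example stops before the signature. If we close it with a delimiter, the model concludes that the line was careless and disregards its label. For the label to count in favor of a task, we must sign with the name of that task, which is what we are trying to find.

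Formally, let $M\ge8$ be a power of two, let $\F$ be the field with $M$ elements, and let $\Sigma=\F\cup\{\nl\}$. Let $d\ge4$, and let $0<\alpha\le1/M$ be such that $1/\alpha$ is an integer. Put
\begin{equation}\label{eq:parameters}
N=M^d,\qquad\kappa=\frac1{4(d+1)},\qquad c_2=\frac{\alpha}{40dM^2}.
\end{equation}
A \emph{table} $g$ has an entry $g_v(a)\in\F$ for each \emph{name} $v\in\F^d$ and \emph{address} $a\in\F^d$. Names index rows and addresses index columns. A table is \emph{separated} if any two rows agree on at most $2N/M$ addresses.

A \emph{line} is a string that ends at its first delimiter. Task $v$ writes independent lines. For each one, it draws a uniform address $a$ and proceeds as follows.
\begin{itemize}
\item With probability $1-\alpha$, it writes the \emph{clean} line $a\oplus g_v(a)\oplus v\oplus\nl$.
\item With probability $\alpha$, it writes a \emph{noisy} line. It draws a uniform $t\in\F$ and copies the template $a\oplus t\oplus v\oplus\nl$ token by token. Before each token, it abandons the template with probability $\kappa$. After abandoning it, it writes uniform tokens of $\Sigma$ until it has written $\nl$.
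\end{itemize}
Let $\D^1_g$ be the uniform mixture of these $N$ tasks, with $T=d+1$. A typical example has input $a$ and label $g_v(a)$, and all tasks have the same input distribution.

For the label-free setting, we move $g_v(a)$ into the input and add a new label. Task $v$ draws each line as above. If the line has at least $d+2$ tokens, the task may insert one token after position $d+1$. It always does so if token $d+2$ is not $\nl$, and does so with probability $\frac12$ otherwise. With probability $1-\alpha$, the inserted token is the inner product over $\F$ of $v$ with the first $d$ tokens of the line. With probability $\alpha$, it is uniform in $\F$. Let $\D^2_g$ be the uniform mixture of these tasks, with $T=d+2$. A typical example now has input $a\oplus g_v(a)$ and label $\langle v,a\rangle$.

Our hard classes are $\mathcal H^j=\{\D^j_g: g\text{ is separated}\}$. The noisy lines are frequent enough to give every token probability above $c_2$, yet rare enough to leave the tasks almost $j\Lambda$ apart.

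\begin{lemma}\label{lem:regular}
For $j\in\{1,2\}$ and every table $g$, the mixture $\D^j_g$ is regular with $c_1=1$, $c_3=1/N$ and $c_2$ as in \eqref{eq:parameters}. Every task has Bayes error at most $j\alpha$. If $g$ is separated, then
\[
\sep\ge j\Big(1-\frac5M\Big)\log\frac1\alpha-\log2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:regular}. Note that every task of $\D^1_g$ is easy to elicit once its name is known. A clean line of task $v$ has probability at least $(1-\alpha)/N$ under $v$, and at most $\alpha/N$ under any other task. Hence $2d$ such lines raise the posterior odds of $v$ to at least $(M-1)^{2d}/N\ge(M-2)^d$.

\subsection{Lower bounds on prompting via a hidden row}\label{sec:lower}

We must show that there is no shortcut to the name. The difficulty is that an exact probability is a weighted sum over all $N$ tasks, with weights that the algorithm influences through its prompt. Every answer can therefore depend on every row of the table, and we cannot argue that most rows remain untouched.

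We look at the columns instead. A \emph{column protocol} is a binary decision tree whose input is a table, and in which each node evaluates an arbitrary Boolean function of a single column. Equivalently, each column is held by a different player, and the players write bits on a shared blackboard. The probability of a completed line involves at most one entry of the table, namely the one specified by its address and signature. Only the unfinished last line of a query involves many rows, and it involves just one column. This leads to the following simulation.

\begin{lemma}\label{lem:simulation}
For $j\in\{1,2\}$ and every string $s$, there is a column protocol of depth at most $4M(|s|+1)\log_2(N/c_2)$ that computes $\prob_{\D^j_g}(\cdot\mid s)$ exactly for every table $g$.
\end{lemma}

The proof is in Appendix~\ref{app:simulation}. Next, a shallow column protocol cannot notice that a prescribed row has been hidden in a random table. For $h:\F^d\to\F$, let $g^{v\leftarrow h}$ denote $g$ with row $v$ replaced by $h$.

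\begin{lemma}\label{lem:row}
Fix $h$ and a column protocol of depth at most $B$, which may depend on $h$. Let $\Pi(g)$ be the leaf reached on $g$. For a uniformly random table $g$,
\[
\frac1N\sum_v d_{\mathrm{TV}}\big(\Pi(g),\Pi(g^{v\leftarrow h})\big)\le5M\sqrt{B/N}.
\]
\end{lemma}

This is a version of the hide-and-seek problem of \citet{shamir}, and a bound of this type also follows from the distributed data processing inequality of \citet{braverman}. Appendix~\ref{app:row} gives a self-contained proof. We now combine the two lemmas.

\begin{theorem}\label{thm:lower}
Let $j\in\{1,2\}$. Consider a prompting algorithm for $\mathcal H^j$ with exact access, $k$ examples and cost at most $Q$, which is label-free if $j=2$. Put $k_1=k$ and $k_2=1$. Then on some task of some mixture in $\mathcal H^j$, its accuracy is at most
\[
\frac1M+j\alpha+\frac{k_j+1}N+10\sqrt{\frac{M^3Q\log_2(N/c_2)}N}.
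\]
\end{theorem}

\begin{proof}
Extend the algorithm to all tables and all inputs, letting it output a fixed token whenever its behavior is undefined or its next query would take the cost above $Q$.

Draw a table $g$, a row $h$ and a name $V$ independently and uniformly. Generate the $k$ examples and the test example from task $V$ of $\D^j_{g^{V\leftarrow h}}$. Let $\omega$ collect the coins used to generate them and the coins of the algorithm. In the \emph{real} experiment, queries are answered by $\D^j_{g^{V\leftarrow h}}$. In the \emph{null} experiment, the examples are the same, but queries are answered by $\D^j_g$.

Given its row, the name of a task does not affect the first $d+1$ tokens of a line. The algorithm sees at most $d+1$ tokens of each example, so everything that it receives before querying is a function of $(h,\omega)$. The test label $y$ is a function of $(h,V,\omega)$.

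Fix $(h,\omega)$. By Lemma~\ref{lem:simulation}, the output is computed from the table that answers the queries by a column protocol of depth at most $B=4MQ\log_2(N/c_2)$. This protocol does not depend on $V$. For each value $V=v$, the label $y$ is fixed, so the success probabilities in the two experiments differ by at most $d_{\mathrm{TV}}(\Pi(g),\Pi(g^{v\leftarrow h}))$. Averaging and applying Lemma~\ref{lem:row}, the two accuracies differ by at most
\begin{equation}\label{eq:gap}
5M\sqrt{B/N}=10\sqrt{M^3Q\log_2(N/c_2)/N}.
\end{equation}

We next bound the null accuracy. Let $a$ be the address drawn for the first line of the test example, and let $a_1,\dots,a_k$ be those drawn for the first lines of the other examples. These are functions of $\omega$.

Suppose that $j=1$. Then $y=h(a)$ except with probability at most $\alpha$. Any line after the first contributes at most $d$ tokens to an example. Hence, given $(g,\omega)$, the output depends on $h$ only through $h(a_1),\dots,h(a_k)$. If $a\notin\{a_1,\dots,a_k\}$, it equals $h(a)$ with probability at most $1/M$. The null accuracy is therefore at most $1/M+\alpha+k/N$.

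Suppose that $j=2$. Then $y=\langle V,a\rangle$ except with probability at most $2\alpha$. The output is a function of $(g,h,\omega)$, and given these, $\langle V,a\rangle$ is uniform unless $a=0$. The null accuracy is therefore at most $1/M+2\alpha+1/N$.

Finally, $g^{V\leftarrow h}$ is uniform and independent of $V$. By Hoeffding's inequality and a union bound, it fails to be separated with probability at most $N^2e^{-2N/M^2}\le N^2e^{-2\sqrt N}\le1/N$. Thus the smallest accuracy over separated tables and their tasks exceeds the real accuracy by at most $1/N$. Together with \eqref{eq:gap}, this proves the theorem.
\end{proof}

Choosing the parameters gives our main result.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,\frac12)$ and $j\in\{1,2\}$. Consider regular mixtures with $c_1=1$ and a uniform prior on $N$ tasks, and prompting algorithms with exact access that are label-free if $j=2$.
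\begin{enumerate}
\item If $\sep\ge(j+\gamma)\Lambda$, then one query achieves excess loss at most $\epsilon$ with probability at least $1-\delta$. The cost and the number of examples are polynomial in $T$, $1/\gamma$ and $\log\frac N{\epsilon\delta}$.
\item For infinitely many $N$, there is a class of such mixtures with
\[
\sep\ge(j-\gamma)\Lambda,\qquad T=O(\log N),\qquad 1/c_2=(\log N)^{O(1)},
\]
and all Bayes errors at most $\gamma$, that has the following property. Every algorithm with cost at most $cN/\log N$ and at most $cN$ examples has accuracy at most $\gamma$ on some task of some mixture in the class. For $j=2$, this holds with any number of examples. The alphabet, the constant $c>0$ and the implied constants depend only on $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:upper} with $\beta=\gamma\Lambda$, since $\Lambda\ge\log2$.

For the second part, let $M\ge20/\gamma$ be a power of two, let $b=\lceil4/\gamma\rceil$, and take $\mathcal H^j$ with $\alpha=d^{-b}$ and $d$ large. Then $\Lambda=(b+1)\log d+O(1)$, and Lemma~\ref{lem:regular} gives
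\[
\frac\sep\Lambda\ge j\Big(1-\frac\gamma4\Big)\frac b{b+1}-o(1)\ge j-\frac\gamma2-\frac2{b+1}-o(1)>j-\gamma .
\]
The Bayes errors are at most $2\alpha\le\gamma$, and $\log_2(N/c_2)\le2\log N$. Take $c=\gamma^2/(800M^3)$. The bound of Theorem~\ref{thm:lower} is then at most $3/M+c+2/N+\gamma/2\le\gamma$.
\end{proof}

For $j=1$ and constant $\epsilon,\delta$, Proposition~\ref{prop:search} learns the hard class from $O(\log N)$ examples at cost $N(\log N)^{O(1)}$. The lower bound on the cost is thus tight up to polylogarithmic factors.

The hard instances can also be placed additively close to the threshold. Take $\alpha\le e^{-8}$, and let $M$ be a power of two between $\log\frac1\alpha$ and $2\log\frac1\alpha$. Lemma~\ref{lem:regular} gives
\[
\sep\ge j\Lambda-O\big(\log\log(N/c_2)\big),
\]
while Theorem~\ref{thm:lower} shows that accuracy $\frac12$ from $o(N)$ examples still costs $N/\mathrm{polylog}(N/c_2)$.

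\subsection{Lower bounds with access to the weights}\label{sec:weights}

A random table has no short description, so one might suspect that the obstacle disappears for small models, or for learners that can inspect and fine-tune them. We show that it does not, under a standard cryptographic assumption. The main step is that the posterior over our exponentially many tasks is easy to sample from, whatever the table and the context. A small table therefore gives a small accurate model.

\begin{lemma}\label{lem:circuit}
Suppose that $(v,a)\mapsto g_v(a)$ is computed by a Boolean circuit of size $S$. For every $n$ and $\eta>0$, there is a circuit of size $\mathrm{poly}(S,n,d,M,1/\alpha,1/\eta)$ that computes each entry of $\prob_{\D^1_g}(\cdot\mid s)$ to within $\eta$, for all strings $s$ of length at most $n$.
\end{lemma}

The proof is in Appendix~\ref{app:circuit}. We apply it to a table with pseudorandom rows, following the classical use of pseudorandom functions to prove hardness of learning \citep{valiant,ggm}.

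\begin{theorem}\label{thm:crypto}
Assume that there is a polynomial-time, length-preserving one-way permutation that is secure against polynomial-size circuits. For every $\gamma\in(0,\frac12)$, there are regular mixtures $\D_d$, for all large $d$, over a fixed alphabet, with
\[
c_1=1,\qquad1/c_2=d^{O(1)},\qquad\log(1/c_3)=O(d),\qquad T=d+1,\qquad\sep\ge(1-\gamma)\Lambda,
\]
and all Bayes errors at most $\gamma$, such that both of the following hold.
\begin{enumerate}
\item Circuits of size $\mathrm{poly}(d,n,1/\eta)$ compute $\prob_{\D_d}(\cdot\mid s)$ to within $\eta$ for all $|s|\le n$.
\item Every family of circuits of size $\mathrm{poly}(d)$ that maps labeled examples and a test input to a token has accuracy at most $\gamma$, on average over the tasks of $\D_d$, for all large $d$. These circuits may depend arbitrarily on $\D_d$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:upper}, the two properties cannot coexist once $\sep\ge(1+\gamma)\Lambda$, because a single evaluation of the circuit in the first property would violate the second.

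\begin{proof}
Choose $M$ and $\alpha$ as in the proof of Theorem~\ref{thm:main}, with $M$ a power of four. Identify $\F^d$ with $\{0,1\}^\lambda$, where $\lambda=d\log_2M$ is even. We use two standard consequences of the assumption \citep[Chapter~3]{goldreich}. Both refer to distinguishers of polynomial size.
\begin{itemize}
\item There are polynomial-time maps $\pi,K:\{0,1\}^\lambda\to\{0,1\}^\lambda$, with $\pi$ a permutation, such that $(\pi(v),K(v))$ is indistinguishable from $(\pi(v),U)$ for independent uniform $v,U$. Here $\pi$ iterates a one-way permutation $\lambda$ times, and $K$ lists the hard-core bits of \citet{gl} along the way.
\item There is a polynomial-time family $\Psi_U:\F^d\to\F$ such that, for a uniform key $U\in\{0,1\}^\lambda$, oracle access to $\Psi_U$ is indistinguishable from oracle access to a uniform function \citep{ggm}.
\end{itemize}

Draw $\rho:\F^d\times\F^d\to\F$ from a $12$-wise independent family with polynomial-size circuits. For example, take one coordinate of a random polynomial of degree at most $11$ over the field with $N^2$ elements. Define
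\[
g_v(a)=\Psi_{K(v)}(a)+\rho(\pi(v),a).
\]
For $v\ne v'$ we have $\pi(v)\ne\pi(v')$, so the $N$ differences $g_v(a)-g_{v'}(a)$ are uniform and $6$-wise independent. The number of agreements between the two rows thus has mean $N/M$ and sixth central moment $O(N^3)$. It exceeds $2N/M$ with probability $O(M^6/N^3)$. By a union bound over pairs, some $\rho$ makes $g$ separated when $d$ is large. Fix this $\rho$ and put $\D_d=\D^1_g$. The stated parameters follow as in Theorem~\ref{thm:main}, and the first property is Lemma~\ref{lem:circuit}.

For the second property, let $v$ be uniform. The row $g_v$ is efficiently computable from $(\pi(v),K(v))$. We may therefore replace $K(v)$ by an independent uniform key, and then replace $\Psi$ by a uniform function, with negligible effect on any polynomial-size test that has oracle access to the row. After both replacements, the row is uniform. Generating $k$ examples and a test example, running the learner and checking its answer is such a test, up to negligible sampling error. For a uniform row, the accuracy is at most $1/M+\alpha+k/N$, exactly as in the null experiment of Theorem~\ref{thm:lower}. Since $k=\mathrm{poly}(d)$, the accuracy on $\D_d$ is at most $1/M+o(1)\le\gamma$.
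\end{proof}

\section{Related Work}

The view of in-context learning as inference of a latent task was developed by \citet{xie} for mixtures of hidden Markov models. \citet{jeon} give information-theoretic error bounds for the Bayesian predictor, and \citet{tong} extend task identification to instructions outside the pretraining support. These works bound the error of a specified predictor on a specified kind of prompt. Our lower bounds apply to every adaptive choice of prompts and every use of the answers.

Another line of work explains failures of prompting. \citet{reizinger} show that a model can be close to the pretraining distribution in KL divergence without learning in context. \citet{wenliang} study why prompting is hard for binary sequence predictors, and \citet{mguni} derive error floors from limits on the task information that a prompt conveys. In our hard instances, the model is exact and short effective prompts exist. \citet{yu} study the computational complexity of discrete prompts for transformers, whereas our main bound is unconditional and does not refer to an architecture.

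Hardness of inference with a generative model is also known in other forms. \citet{botta} prove query and computational lower bounds for constrained generation, and \citet{pachet} study the hardness of exact conditioning of autoregressive models. \citet{gupta} use one-way functions to separate unconditional sampling from posterior sampling for diffusion models, which is similar in spirit to Theorem~\ref{thm:crypto}. The use of communication complexity to bound queries that return exact sums appears, for matrix-vector products, in \citet{sun}. What is new here is a mixture for which such a reduction works while all the regularity assumptions hold and the separation reaches the threshold. Proposition~\ref{prop:search} combines self-generated prompts \citep{kim} with the classical cumulative risk bound for Bayesian mixtures \citep{barron}.

Finally, the closest work is \citet{wies}. The setting, the assumptions, and the idea of weighing the evidence of an example against the cost of its delimiter are theirs. They prove sufficiency of a separation of order $\Lambda$ for one prompt format. We identify its optimal leading constants, and prove that they are necessary for all efficient prompting algorithms.

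\section{Conclusion}

The separation condition in the latent task theory of in-context learning marks a computational threshold. With exact independence across delimiters, one query suffices at separation $(1+\gamma)\Lambda$, while at $(1-\gamma)\Lambda$ the worst case requires nearly exhaustive search. With uniformly random labels, the threshold doubles. Tasks that share an input distribution are always less than $\Lambda$ apart, and the tasks of $\mathcal H^1$ are of this kind. A guarantee of efficient prompting for such tasks must therefore use an additional assumption, for instance that the probability of a delimiter after an example varies little between tasks.

Our results concern the worst case, and we do not claim that natural text resembles signed lines. Two questions remain open. The first is whether the additive gap of order $\log\log(N/c_2)$ at the thresholds can be closed. The second is whether the label-free threshold $2\Lambda$ also holds for small models with public weights, since Theorem~\ref{thm:crypto} establishes only the threshold $\Lambda$.

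\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\phi^\star$ be the downstream task and write $\prob_\star=\prob_{\phi^\star}$. For $\phi\ne\phi^\star$, put $X_i=\log(\prob_\star(z_i)/\prob_\phi(z_i))$. These variables are independent, and $|X_i|\le T\Lambda$ by Assumption~\ref{as:token}. By the chain rule and the same assumption, removing the label lowers the KL divergence by at most $\Lambda$. For both values of $j$, we therefore have
\[
\E X_i\ge\Lambda+2\log\tfrac1{c_1}+\beta .
\]
By Hoeffding's inequality,
\begin{equation}\label{eq:evidence}
\sum_{i=1}^kX_i\ge k\big(\Lambda+2\log\tfrac1{c_1}+\tfrac\beta2\big)
\end{equation}
except with probability at most $\exp(-k\beta^2/(8T^2\Lambda^2))\le c_3\delta$. There are at most $1/c_3$ tasks, so with probability at least $1-\delta$, \eqref{eq:evidence} holds for all $\phi\ne\phi^\star$. Assume that it does.

Fix an input $x$. Applying Assumption~\ref{as:indep} $k$ times, and then Assumption~\ref{as:token}, gives
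\[
\prob_\phi(p\oplus x)\le c_1^{-k}\prod_i\prob_\phi(z_i),\qquad
\prob_\star(p\oplus x)\ge(c_1c_2)^kc_2^T\prod_i\prob_\star(z_i).
\]
By \eqref{eq:evidence}, the ratio of these probabilities is at most $e^{T\Lambda-k\beta/2}\le c_3\epsilon/8$. The wrong tasks thus have total posterior probability at most $\epsilon/8$ given $p\oplus x$. With Assumption~\ref{as:model}, this yields
\begin{equation}\label{eq:close}
|f(\sigma\mid p\oplus x)-\prob_\star(\sigma\mid p\oplus x)|\le\epsilon/4\qquad\text{for all }\sigma .
\end{equation}

Assumption~\ref{as:indep} also gives $\prob_\star(\sigma\mid p\oplus x)\ge c_1^2\prob_\star(\sigma\mid x)$. Hence $\prob_\star(\cdot\mid p\oplus x)=c_1^2\prob_\star(\cdot\mid x)+(1-c_1^2)\nu$ for some distribution $\nu$. Let $y^\star$ be a Bayes optimal label, and suppose that the prediction is $\hat y\ne y^\star$. Put $\Gamma=\prob_\star(y^\star\mid x)-\prob_\star(\hat y\mid x)$. Assumption~\ref{as:margin} gives $1-c_1^2\le\Gamma/4\le1/4$, so
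\[
\prob_\star(y^\star\mid p\oplus x)-\prob_\star(\hat y\mid p\oplus x)\ge c_1^2\Gamma-(1-c_1^2)\ge\Gamma/2 .
\]
Since $\hat y$ maximizes $f(\cdot\mid p\oplus x)$, \eqref{eq:close} bounds the left side by $\epsilon/2$. Thus $\Gamma\le\epsilon$, and averaging over $x$ completes the proof.\qed

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

Cut a token sequence into \emph{blocks}. Each block consists of $T$ tokens, followed by all further tokens up to and including the next delimiter. Since $c_1=1$, the blocks $B_1,B_2,\dots$ are independent and identically distributed under each task. Their expected length is at most $T+1/c_2$.

Let $\mu$ be the example distribution of the downstream task $\phi^\star$. Let $\nu_i$ be the distribution under $\prob_\D$ of the $T$ tokens that follow $B_1\oplus\dots\oplus B_i$. Since $\prob_\D\ge c_3\prob_{\phi^\star}$, the KL divergence between the laws of the first $m$ blocks under $\prob_{\phi^\star}$ and under $\prob_\D$ is at most $\log\frac1{c_3}$. The chain rule and data processing give
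\[
\sum_{i=0}^{m-1}\E_{\phi^\star}\KL(\mu\,\|\,\nu_i)\le\log\tfrac1{c_3}.
\]
Take $m=1+\lfloor32\epsilon^{-2}\log\frac1{c_3}\rfloor$, and let $I$ be uniform in $\{0,\dots,m-1\}$. By Markov's inequality, each of the following events has probability at least $\frac34$ under $\phi^\star$:
\begin{itemize}
\item $\KL(\mu\,\|\,\nu_I)\le\epsilon^2/8$.
\item The prefix $p'=B_1\oplus\dots\oplus B_I$ has length at most $4m(T+1/c_2)$.
\end{itemize}
Let $\hat y(x)$ maximize $\prob_\D(\cdot\mid p'\oplus x)$. For each $x$ with Bayes optimal label $y^\star$, we have $\nu_I(x,\hat y)\ge\nu_I(x,y^\star)$, and so
\[
\mu(x,y^\star)-\mu(x,\hat y)\le\sum_y|\mu(x,y)-\nu_I(x,y)|.
\]
The excess loss of $\hat y$ is thus at most $\|\mu-\nu_I\|_1$. On the first event, this is at most $\epsilon/2$ by Pinsker's inequality.

The algorithm makes $R=\lceil\frac2{c_3}\log\frac2\delta\rceil$ independent trials. In each, it draws $I$ and samples $I$ blocks from $\prob_\D$, one token per query. If the length bound is exceeded, it stops the trial and uses the empty prefix. Since $\prob_\D\ge c_3\prob_{\phi^\star}$, each trial yields a predictor of excess loss at most $\epsilon/2$ with probability at least $c_3/2$. Some trial therefore does so, except with probability at most $\delta/2$.

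The algorithm selects the predictor with the fewest errors on $k=\lceil8\epsilon^{-2}\log(4R/\delta)\rceil$ examples. By Hoeffding's inequality, all $R$ empirical errors are within $\epsilon/4$ of the true ones, except with probability at most $\delta/2$. The selected predictor then has excess loss at most $\epsilon$. Sampling and evaluating one predictor has cost polynomial in $m,T,1/c_2$ and $k$, which gives the stated total.\qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

Lines are almost surely finite, and are independent and identically distributed given the task. Hence Assumption~\ref{as:indep} holds with $c_1=1$, and Assumptions~\ref{as:prior} and~\ref{as:margin} are immediate. The next-token distribution of a task depends only on the unfinished line, so it suffices to check Assumption~\ref{as:token} for strings $u$ without a delimiter.

\paragraph{Token probabilities for $j=1$.}
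Let $n_v(u)>0$ be the probability that a line is noisy and begins with $u$. If a clean line can begin with $u$, then $|u|\le2d+1$. The template of a noisy line has $t=g_v(a)$ with probability $1/M$, and its first $|u|$ tokens are copied with probability $(1-\kappa)^{|u|}\ge\frac12$. Thus the clean contribution to $\prob_v(u)$ is at most $(2M/\alpha)\,n_v(u)$, and
\begin{equation}\label{eq:cover}
n_v(u)\le\prob_v(u)\le\frac{3M}\alpha\,n_v(u).
\end{equation}
In a noisy line, whatever has happened so far, the next token is drawn uniformly from $\Sigma$ with probability at least $\kappa$. Therefore
\[
\prob_v(\sigma\mid u)\ge\frac{\kappa\,n_v(u)}{(M+1)\prob_v(u)}\ge\frac\alpha{12(d+1)M(M+1)}>\frac\alpha{20dM^2}=2c_2 .
\]

\paragraph{Token probabilities for $j=2$.}
Write $\prob^1_v$ for the probabilities before insertion. If $|u|\le d$, nothing changes. Otherwise, let $u'$ be the first $d+1$ tokens of $u$, and let $q=\prob^1_v(\nl\mid u')>2c_2$.
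\begin{itemize}
\item If $|u|=d+1$, the delimiter has probability $q/2$, and each element of $\F$ has probability at least $(1-q/2)\alpha/M\ge\alpha/(2M)$.
\item If $|u|=d+2$, the last token of $u$ was inserted. The delimiter has probability $(q/2)/(1-q/2)$, and $\sigma\in\F$ has probability $\prob^1_v(\sigma\mid u')/(1-q/2)$.
\item If $|u|>d+2$, the distribution is that of $\prob^1_v$ given $u$ with token $d+2$ deleted.
\end{itemize}
All these probabilities exceed $c_2$.

\paragraph{Bayes error.}
Let $a$ be the first $d$ tokens of the input. For $j=1$, the prediction $g_v(a)$ is correct whenever the first line is clean. For $j=2$, the prediction $\langle v,a\rangle$ is correct whenever, in addition, the inserted token was not drawn uniformly. The Bayes error is thus at most $j\alpha$.

\paragraph{Separation.}
For distributions $P,P'$ and an event $E$, data processing gives
\[
\KL(P\,\|\,P')\ge P(E)\log\frac1{P'(E)}-\log2 .
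\]
Let $P,P'$ be the example distributions of tasks $v\ne v'$.

For $j=1$, let $E$ consist of the examples $a\oplus g_v(a)$ with $g_v(a)\ne g_{v'}(a)$. Then $P(E)\ge(1-\alpha)(1-2/M)\ge1-5/M$. Under $v'$, this event requires a noisy first line, so $P'(E)\le\alpha$.

For $j=2$, let $E$ consist of the examples $a\oplus g_v(a)\oplus\langle v,a\rangle$ with both $g_v(a)\ne g_{v'}(a)$ and $\langle v,a\rangle\ne\langle v',a\rangle$. The two inner products agree on a $1/M$ fraction of addresses, so $P(E)\ge(1-\alpha)^2(1-3/M)\ge1-5/M$. Under $v'$, this event requires both a noisy first line and a uniformly drawn inserted token, so $P'(E)\le\alpha^2$.\qed

\section{Proof of Lemma~\ref{lem:simulation}}\label{app:simulation}

We first compute $\prob_{\D^j_g}(s')$ for a string $s'$ of length $n\ge1$. Write $s'=w_1\oplus\dots\oplus w_r\oplus u$, where the $w_i$ are lines and $u$ has no delimiter. Then
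\begin{equation}\label{eq:factor}
\prob_{\D^j_g}(s')=\frac1N\sum_v\prob_v(u)\prod_{i=1}^r\prob_v(w_i).
\end{equation}

Neither the noisy lines nor the insertion rule involve $g$. A line $w$ can be a clean line of task $v$ only if it has length $2d+1+j$ and its last $d$ tokens before the delimiter spell $v$. So $w$ determines at most one such name $v_w$, together with an address $a_w$ given by its first $d$ tokens. The whole vector $(\prob_v(w))_v$ is then determined by one bit: whether $g_{v_w}(a_w)$ equals token $d+1$ of $w$. The protocol begins by reading these bits for $w_1,\dots,w_r$, which takes at most $n$ steps.

If $|u|\le d$, the vector $(\prob_v(u))_v$ does not depend on $g$. Otherwise, it depends only on the column addressed by the first $d$ tokens of $u$. Given the bits already read, \eqref{eq:factor} is therefore a function of a single column.

It remains to bound the number of bits in its value. Assign to each token of the sequence before insertion its own independent fair dice, with the following numbers of faces:
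\begin{itemize}
\item $1/\alpha$, for the type of the line, if the token begins one;
\item $M$, for an address symbol or for $t$;
\item $4(d+1)$, for abandoning the template, and $M+1$, for a uniform token;
\item $2$, $1/\alpha$ and $M$, for a possible insertion just before this token.
\end{itemize}
The first $n$ tokens of the output are determined by the dice of the first $n$ tokens before insertion. Hence every $\prob_v(s')$ is an integer multiple of $Z^{-n}$, where
\[
Z=8(d+1)M^2(M+1)/\alpha^2\le c_2^{-2}.
\]
So \eqref{eq:factor} is an integer multiple of $1/(NZ^n)$ in $[0,1]$, and it can be read from its column in at most $\log_2(NZ^n)+1$ steps. The total depth is at most
\[
n+\log_2N+2n\log_2(1/c_2)+1\le2n\log_2(N/c_2).
\]

Apply this to the $M+1\le2M$ strings $s'=s\oplus\sigma$. Normalizing the results gives $\prob_{\D^j_g}(\cdot\mid s)$ within the claimed depth.\qed

\section{Proof of Lemma~\ref{lem:row}}\label{app:row}

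We may assume that $B$ is an integer and that every leaf has depth $B$. All probabilities below refer to a uniform table $g$. Let $\mathcal F_t$ be the $\sigma$-field of the first $t$ bits read. The tables that reach a given node form a product set over the columns. Consequently, the columns are independent given $\mathcal F_t$, and step $t+1$ changes the conditional distribution only of the column $a_t$ that it reads.

Fix $v$, and define
\[
\xi_t(a)=M\,\prob\big(g_v(a)=h(a)\mid\mathcal F_t\big)-1,\qquad
L_t=\prod_a\big(1+\xi_t(a)\big),\qquad
\theta_v=\sum_a\E\,\xi_B(a)^2 .
\]
Each $\xi_t(a)$ is a martingale that starts at $0$. By conditional independence, $L_t=M^N\prob(g_v=h\mid\mathcal F_t)$, so $L_t$ is a martingale that starts at $1$. The table $g^{v\leftarrow h}$ is distributed as $g$ conditioned on $g_v=h$. By Bayes' rule, $L_B$ is the likelihood ratio of $\Pi(g^{v\leftarrow h})$ with respect to $\Pi(g)$, and their total variation distance is $\E(1-L_B)_+$.

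Let $\tau$ be the first time at which $L_t\ge2$ or some $\xi_t(a)\le-\frac12$, with $\tau=B$ if there is no such time. For $t<\tau$,
\[
|L_{t+1}-L_t|=\frac{L_t}{1+\xi_t(a_t)}\,|\xi_{t+1}(a_t)-\xi_t(a_t)|\le4\,|\xi_{t+1}(a_t)-\xi_t(a_t)|.
\]
Orthogonality of martingale increments gives
\begin{equation}\label{eq:second}
\E(L_\tau-1)^2\le16\sum_a\sum_{t<B}\E\big(\xi_{t+1}(a)-\xi_t(a)\big)^2=16\theta_v .
\end{equation}
By \eqref{eq:second}, Markov's inequality and Doob's maximal inequality,
\[
\prob(\tau<B)\le\prob(L_\tau\ge2)+\sum_a\prob\Big(\max_t|\xi_t(a)|\ge\tfrac12\Big)\le16\theta_v+4\theta_v .
\]
Since $\E L_\tau=1$, \eqref{eq:second} also gives $\E(1-L_\tau)_+=\frac12\E|L_\tau-1|\le2\sqrt{\theta_v}$. Hence
\begin{equation}\label{eq:tv}
\E(1-L_B)_+\le\prob(\tau<B)+\E(1-L_\tau)_+\le\min\{1,20\theta_v\}+2\sqrt{\theta_v}\le7\sqrt{\theta_v}.
\end{equation}

Finally, Pinsker's inequality gives $\E\,\xi_B(a)^2\le\frac{M^2}2I(g_v(a);\Pi)$, where $I$ denotes mutual information. The entries of $g$ are independent and there are at most $2^B$ leaves, so
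\[
\sum_v\theta_v\le\frac{M^2}2\sum_{v,a}I(g_v(a);\Pi)\le\frac{M^2}2I(g;\Pi)\le\frac{M^2B}2 .
\]
By the Cauchy--Schwarz inequality, the average of \eqref{eq:tv} over $v$ is at most $7\sqrt{M^2B/(2N)}\le5M\sqrt{B/N}$.\qed

\section{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}

Let $w$ be a line or a string without a delimiter. Its \emph{name field} consists of its tokens in positions $d+2,\dots,2d+1$, as far as they exist and belong to $\F$. Let $q_v(z)$ be the probability that the template of task $v$ begins with $z$. Summing over the moment at which the template is abandoned, the probability that a line is noisy and begins with $w$ is
\[
n_v(w)=\alpha(1-\kappa)^{|w|}q_v(w)+\alpha\sum_{i=0}^{|w|-1}\kappa(1-\kappa)^i\,q_v(w_{\le i})\,(M+1)^{i-|w|}.
\]
Here $q_v(z)=M^{-\min\{|z|,d+1\}}$ if the first $\min\{|z|,d+1\}$ tokens of $z$ lie in $\F$ and the remaining ones form a prefix of $v\oplus\nl$. Otherwise $q_v(z)=0$. It follows that $n_v(w)$ depends on $v$ only through the length of the longest common prefix of $v$ and the name field of $w$. It also follows that $n_v(w)$ and $\prob_v(w)$ can be computed exactly in polynomial time, with at most one evaluation of $g$.

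Write $s=w_1\oplus\dots\oplus w_r\oplus u$ as in Appendix~\ref{app:simulation}. Let $\mathcal P$ be the set of all prefixes of the name fields of $w_1,\dots,w_r,u$, including the empty prefix. Partition $\F^d$ into at most $n+1$ cells, according to the longest prefix of $v$ that lies in $\mathcal P$. The cell of a prefix of length $d$ is a singleton. The cell of a shorter prefix $z$ consists of all names that begin with $z\oplus\sigma$ for some $\sigma\in\F$ with $z\oplus\sigma\notin\mathcal P$. Each cell can thus be counted and sampled uniformly in polynomial time.

The weight
\[
W(v)=n_v(u)\prod_{i=1}^r\prob_v(w_i)
\]
is constant on each cell. Indeed, the noisy probabilities are constant on it, and the clean contribution to $\prob_v(w_i)$ vanishes unless $v$ is the name field of $w_i$, in which case the cell is a singleton. We can therefore sample $v$ with probability proportional to $W(v)$. Accept the sample with probability
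\[
\frac{\alpha\,\prob_v(u)}{3M\,n_v(u)},
\]
which lies in $[\frac\alpha{3M},1]$ by \eqref{eq:cover}. An accepted name has probability proportional to $\prob_v(s)$, so it is a sample from the posterior over tasks. The expectation of the exactly computable vector $\prob_v(\cdot\mid u)$ is then $\prob_{\D^1_g}(\cdot\mid s)$.

Average this vector over $O(\eta^{-2}(n+1)\log M)$ accepted samples. By Hoeffding's inequality, all entries are accurate to within $\eta$, except with probability at most $\frac12(M+1)^{-(n+1)}$. Cutting off the rejection loops after polynomially many rounds, and making each random choice with polynomially many fair bits, adds at most the same amount to the failure probability. There are fewer than $(M+1)^{n+1}$ strings of length at most $n$, so some choice of the random bits succeeds on all of them. Fixing these bits gives the circuit.\qed

\end{document}
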